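# Curated Retraining Converges When the Pool Is Poisson: A Theoretical Study of Pluralistic Curation with Random Pool Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In curated retraining, a generative model is repeatedly refitted to the outputs that users pick from pools of its own samples. When users disagree, existing guarantees need infinitely large pools or a training set that is mostly real data. We show that both requirements disappear if the pool size is random with a suitable law. With Poisson or geometric pool sizes, the loop converges for every population of random-utility curators on every finite output space, with any fraction of real data, including none. On any output space, the averaged model meets the equilibrium conditions up to $O(1/T)$ after $T$ rounds, with no dependence on the curators or the pool size. This gives guarantees on minority representation and Nash welfare. The governing property is log-convexity of $h(s)=\mathbb E[Ks^{K-1}]$, where $K$ is the pool size: a law and all its exponential tilts converge for every population if and only if $h$ is log-convex. For a single law without real data, we also find the exact threshold for local stability.

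## 1. Introduction

Generative models are increasingly trained on their own outputs after people have filtered them. Ferbach et al. (2024) modeled this as a loop in which a curator picks one of $K$ samples, and showed that a single reward drives the model onto its maximizers. Falahati et al. (2026) proposed that disagreement among curators prevents this collapse and leads to a Nash bargaining compromise. Their analysis takes $K\to\infty$, assumes separated reward basins and a domination condition along the whole trajectory, and describes subsequential limits. For finite pools mixed with real data, Zhao et al. (2025) prove convergence when the real-data fraction exceeds $1-1/K$. Can curation from finite pools, with no real data and no assumption on what curators want, be guaranteed to reach a stable and fair model?

We show that it can, and that the answer depends on the distribution of the pool size. If the pool size is Poisson, the chance that a curator finds nothing better than a given candidate is the exponential of an affine function of the model. The logarithm of each output's growth factor is then convex in the model, whatever the population. This convexity makes relative entropy a Lyapunov function for the undamped loop. When it fails, we construct populations for which the model never settles. The boundary is narrow: a Poisson pool conditioned to be nonempty always converges, while a Poisson pool with one candidate added does not. Appendix A discusses related work.

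**Relevance to AI Alignment.** Cai and Zheng (2026) ask for one model whose $k$ samples contain something that almost every user prefers to a given rival output. They show that the best worst-case failure probability is $1/(k+1)$. We show that maximum-likelihood retraining on Poisson pools reaches $(1+\varepsilon)/k$ after $O(\varepsilon^{-1}\log|\mathcal X|)$ rounds from a uniform start, for the averaged model. It uses no reward model and no step size.

Our contributions are as follows.

**(1) Convergence for every population.** We prove an entropy inequality for curation with log-convex $h$, and deduce global convergence at every real-data fraction (Theorem 1).

**(2) Dimension-free rates and value aggregation.** We prove a $1/T$ rate on arbitrary spaces and a finite-sample version on finite spaces. We deduce representation and Nash welfare guarantees with no separation assumption (Theorem 2, Proposition 3, Theorem 4).

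**(3) A classification of pool-size laws.** One explicit number decides local stability, and log-convexity is necessary and sufficient for convergence across a law's exponential tilts (Theorems 5 and 6).

## 2. Retraining with Random Pools

### 2.1 Retraining Dynamics

**Setup.** The output space $\mathcal X$ is finite, except in Theorems 2 and 4, where it is any measurable space. The model at round $t$ is a distribution $p_t$ on $\mathcal X$.

**Sampling.** Draw a pool size $K\ge1$, and then $K$ independent candidates from $p_t$.

**Assumption 1 (Pool-size law).** $\mathbb P(K\ge2)>0$, and $\mathbb E[z_0^K]<\infty$ for some $z_0>1$.

**Multi-preference selection.** Independently, draw a curator $v$ from an arbitrary population. Each candidate $x$ receives an independent score from an atomless law $\nu_{v,x}$ on $\mathbb R$, and the highest score wins.

Scores $r_v(x)$ plus standard Gumbel noise give the Bradley–Terry (BT) rule with reward $r_v$. Scores uniform on disjoint intervals give a curator with a strict ranking. The model therefore includes all mixtures of BT rewards and all distributions over rankings.

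**Definition 1 (Selection profile and curation weights).** Let $F_{v,p}$ be the distribution function of $v$'s score for a sample from $p$. Define
$$
h(s):=\mathbb E[Ks^{K-1}],\qquad H_p(x):=\mathbb E_v\int h(F_{v,p})\,d\nu_{v,x}.
$$
We call $h$ *log-convex* if $\log h$ is convex on $(0,1]$. This forces $h(0)>0$ and $h''>0$ on $(0,1]$.

A *Poisson pool* has $K\sim\mathrm{Poisson}(\lambda)$ conditioned on $K\ge1$. Its profile is
$$
h(s)=\frac{\lambda e^{-\lambda(1-s)}}{1-e^{-\lambda}}.
$$
Sums of log-convex functions are log-convex, so mixtures of Poisson pools also qualify. One example is the geometric law, which describes a user who asks for another sample with a fixed probability.

**Retraining (idealized MLE update).** Let $\tilde p$ be the law of the winner when candidates come from $p$. The next model fits a mixture of curated data and a fraction $\alpha\in[0,1)$ of real data $p_{\rm ref}$:
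$$
p_{t+1}=\Phi(p_t),\qquad \Phi(p):=\alpha p_{\rm ref}+(1-\alpha)\tilde p. \tag{1}
$$
The loop of Falahati et al. is the case of BT curators, constant $K$ and $\alpha=0$.

**Definition 2 (Equilibrium).** A distribution $p^\star$ is an *equilibrium* if $\Phi(p^\star)=p^\star$ and $(1-\alpha)H_{p^\star}(x)\le1$ for all $x$.

The inequality says that no missing output could invade. We compare models through the scores they produce:
$$
\Delta(p,p'):=\mathbb E_v\|F_{v,p}-F_{v,p'}\|_\infty .
$$
Note that $|H_p-H_{p'}|\le h'(1)\Delta(p,p')$. If a curator of positive weight has a strict ranking or pairwise distinct BT rewards, its score distribution functions are linearly independent. In that case $\Delta(p,p')=0$ implies $p=p'$.

## 3. Theoretical Results

The argument has four parts. (i) Curation reweights the model by $H_p$. (ii) Log-convexity gives an entropy inequality, and hence convergence. (iii) The same convexity controls the averaged model at every finite time. (iv) A second-order analysis shows where convergence breaks. Proofs are in Appendix B.

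### 3.1 Curation Weights and Equilibria

**Lemma 1 (Random-pool update).** $\tilde p=H_p\,p$. In particular, $\int H_p\,dp=1$.

**Lemma 2 (Equilibria).** An equilibrium exists. If $\mathbb P(K\ge3)>0$, any two equilibria are at $\Delta$-distance zero. If $p_0$ has full support and $p_t$ converges, the limit is an equilibrium.

### 3.2 Convergence for Every Population

Write $\mathrm{KL}(p^\star\|p)=\sum_xd_x(p^\star,p)$, where
$$
d_x(p^\star,p):=p^\star(x)\log\frac{p^\star(x)}{p(x)}-p^\star(x)+p(x)\ \ge0 .
$$
The data-processing inequality allows curation to multiply relative entropy by $\mathbb E[K]$. The next lemma replaces this factor, output by output, with the curation weight.

**Lemma 3 (Entropy inequality for curation).** Suppose $(\log h)''\ge\sigma\ge0$. For every population and all distributions $p^\star\ll p$,
$$
\mathrm{KL}(\widetilde{p^\star}\,\|\,\tilde p)\ \le\ \sum_xH_{p^\star}(x)\,d_x(p^\star,p)-\frac{\sigma h(0)}6\,\Delta(p,p^\star)^3 .
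$$
With $\sigma=0$, equality is possible only if $\Delta(p,p^\star)=0$.

At an equilibrium the weights $(1-\alpha)H_{p^\star}$ are at most one. This gives the main result.

**Theorem 1 (Universal convergence).** Let $h$ be log-convex. For every population, every $\alpha\in[0,1)$, every $p_{\rm ref}$ and every full-support $p_0$, the models $p_t$ converge to an equilibrium $p^\star$. Moreover,
$$
\mathrm{KL}(p^\star\|p_{t+1})\le\big(1-\alpha\min_xp_{\rm ref}(x)\big)\,\mathrm{KL}(p^\star\|p_t).
$$
If $(\log h)''\ge\sigma>0$, as for geometric pools, then also
$$
\sum_{t\ge0}\Delta(p_t,p^\star)^3\le\frac{6\,\mathrm{KL}(p^\star\|p_0)}{(1-\alpha)\,\sigma\,h(0)} .
$$

### 3.3 A Dimension-Free Rate

Let $\bar p_T:=\frac1T\sum_{t<T}p_t$. Each sample from this model comes from an independently chosen earlier checkpoint.

**Theorem 2 (Rate on arbitrary spaces).** Let $h$ be log-convex and let $\mathcal X$ be any measurable space. For every $T\ge1$,
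$$
\int H_{\bar p_T}^{\,T}\,dp_0\le(1-\alpha)^{-T}.
$$
Consequently, every distribution $p'\le Cp_0$ satisfies
$$
\int H_{\bar p_T}\,dp'\le c:=\frac{C^{1/T}}{1-\alpha}. \tag{2}
$$

For finite $\mathcal X$, uniform $p_0$ and $\alpha=0$, this reads $\max_xH_{\bar p_T}(x)\le|\mathcal X|^{1/T}$. The equilibrium value is $1$. Sampling error does not accumulate in this bound.

**Proposition 3 (Finite samples).** Let $h$ be log-convex. In (1), replace $\tilde p_t$ by the empirical law of $n$ independent curated samples. If $p_0(x)>0$ and $\alpha p_{\rm ref}(x)\ge1/n$, then for every $T$,
$$
\mathbb E\big[H_{\bar p_T}(x)^T\big]\le(1-\alpha)^{-T}/p_0(x).
$$
In particular, let $p_0=p_{\rm ref}$ be uniform on $d<n$ outputs and let $\alpha=d/n$. With probability at least $1-\delta$,
$$
\max_xH_{\bar p_T}(x)\le\frac{(d^2/\delta)^{1/T}}{1-d/n}.
$$

### 3.4 Non-Collapse and Nash Bargaining

For BT curators, define the log Nash welfare
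$$
W(p):=\mathbb E_v\log\mathbb E_{x\sim p}\,e^{r_v(x)}.
$$
Its maximizers are the weighted Nash bargaining solutions over all distributions, for the utilities $\mathbb E_pe^{r_v}$ and disagreement point zero.

**Theorem 4 (Value aggregation).** Use Poisson pools with parameter $\lambda$ on any measurable space. Let $p'\le Cp_0$, and let $c$ be as in (2).

(a) *Alignment.* A random curator prefers a sample from $p'$ to all of $\lceil\lambda\rceil$ samples from $\bar p_T$ with probability at most $c/\lambda$.

(b) *Representation.* If a fraction $q$ of curators use the BT reward $r$, and $r\ge\ell$ holds $p'$-almost surely, then
$$
\mathbb E_{\bar p_T}e^{r-\ell}\ge\frac qc-\frac1\lambda .
$$

(c) *Nash welfare.* If all curators are BT, with $\sup r_v-\inf r_v\le R$, then
$$
W(\bar p_T)\ge W(p')-\frac{\log C}T-\log\frac1{1-\alpha}-\frac{e^R}\lambda .
$$

For example, suppose $r=\ell$ on a basin $S$ and $r\le\ell-g$ elsewhere. Taking $p'=p_0(\cdot\mid S)$ and $\alpha=0$ in (b) gives
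$$
\bar p_T(S)\ge q\,p_0(S)^{1/T}-1/\lambda-e^{-g}.
$$
This is a finite-pool, finite-time counterpart of the leakage bound of Falahati et al. It assumes nothing about the other curators.

### 3.5 Which Pool-Size Laws Converge

**Definition 3 (Stability index).** Suppose $\mathbb P(K\ge3)>0$, and put $f:=(1-\alpha)h$. Define
$$
\Gamma_\alpha:=\sup\Big\{\mathbb E\,\frac{f'(S)^2}{f''(S)}\ :\ S\text{ is a random variable in }(0,1),\ \mathbb Ef(S)=1\Big\},
$$
with $\sup\emptyset=0$.

Here $S$ stands for the quantile at which a random curator places a surviving output. The numerator measures how strongly cyclic preferences rotate the model, and the denominator measures how strongly competition damps the rotation.

**Theorem 5 (Exact stability threshold).** Suppose $\mathbb P(K\ge3)>0$.

(a) If $\alpha=0$ and $\Gamma_0\le1$, every equilibrium of every population is Lyapunov stable, and every trajectory starting close enough to it converges.

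(b) If $\Gamma_\alpha>1$, there are a finite $\mathcal X$, a full-support $p_{\rm ref}$ and a finite BT population whose unique equilibrium is unstable. For Lebesgue-almost every $p_0$, the sequence $p_t$ does not converge.

For $\theta\in(0,1]$, the *$\theta$-tilt* of the pool-size law gives $k$ a probability proportional to $\theta^k\,\mathbb P(K=k)$. It arises when each generation fails independently with probability $1-\theta$ and pools containing a failure are discarded. Tilting a Poisson pool replaces $\lambda$ by $\theta\lambda$.

**Theorem 6 (Classification).** For a pool-size law, the following are equivalent.

(i) The profile $h$ is log-convex.

(ii) For every tilt, every $\alpha$, every finite $\mathcal X$, every $p_{\rm ref}$ and every population, the loop converges from every full-support $p_0$.

If (i) fails, then (ii) fails for a finite BT population and almost every $p_0$.

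## 4. Examples

We evaluate the criteria in closed form, with $\alpha=0$ and all laws conditioned on $K\ge1$. "Can fail" has the meaning of Theorem 5(b).

| Pool size | $h(s)$, up to a constant | $\Gamma_0$ | Behavior |
|---|---|---|---|
| Negative binomial of shape $r$ (geometric: $r=1$) | $(1-bs)^{-r-1}$ | $\frac{r+1}{r+2}$ | always converges |
| Poisson | $e^{\lambda s}$ | $1$ | always converges |
| One plus Poisson | $(1+\lambda s)e^{\lambda s}$ | $>1$ | can fail |
| Binomial with $k\ge3$ trials (constant: $b=1$) | $(1-b+bs)^{k-1}$ | $\frac{k-1}{k-2}$ | can fail |
| $1$ with probability $\beta$, otherwise $k\ge3$ | $\beta+(1-\beta)ks^{k-1}$ | $(1-\beta)\frac{k-1}{k-2}$ | always locally stable iff $\beta\ge\frac1{k-1}$ |

The third row uses strict log-concavity, which gives $h'^2/h''>h$.

A pool of size one passes a sample through uncurated, but the number of such pools does not explain Theorem 1. Pools of size $10$ need an uncurated fraction of $1/9$ even for local stability. Poisson pools with $\lambda=10$ converge globally, and fewer than one in $2000$ of them is a singleton.

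## 5. Conclusion

Finite-pool curation converges for every population, with or without real data, when the pool size has a log-convex profile. Poisson pools lie on the boundary of this class, and their averaged model has explicit guarantees on alignment, representation and Nash welfare.

The results have three limits. Last-iterate convergence is proved for finite output spaces, while the guarantees on general spaces concern the averaged model. For a single untilted law that has $\Gamma_0\le1$ but is not log-convex, we prove only local convergence. Finally, we do not treat restricted model classes.

## Impact Statement

This work is theoretical and contains no experiments. Its representation guarantees apply to any sufficiently large group of curators, including groups with harmful preferences.

## References

- Brandl, F. and Brandt, F. (2024). A natural adaptive process for collective decision-making. *Theoretical Economics*. arXiv:2103.14351.
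- Cai, Y. and Zheng, W. (2026). Asymptotic universal alignment: A new alignment framework via test-time scaling. arXiv:2601.08777.
- Cai, Z., Frank, F., Hastings, J., Ramakrishnan, P., Wang, K. and Ye, Q. (2026). Stable voting rules on the edge of optimal metric distortion. arXiv:2609.08259.
- Charikar, M., Ramakrishnan, P., Tan, Z. and Wang, K. (2025). Metric distortion for tournament voting and beyond. arXiv:2505.13630.
- Cheng, Y., Jiang, Z., Munagala, K. and Wang, K. (2020). Group fairness in committee selection. *ACM Transactions on Economics and Computation*.
- Cover, T. (1984). An algorithm for maximizing expected log investment return. *IEEE Transactions on Information Theory*.
- Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1.
- Falahati, A., Mohammadi Amiri, M., Larson, K. and Golab, L. (2026). Curated synthetic data doesn't have to collapse. *ICML*. arXiv:2605.07724.
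- Ferbach, D., Bertrand, Q., Bose, A. J. and Gidel, G. (2024). Self-consuming generative models with curated data provably optimize human preferences. *NeurIPS*.
- Hofbauer, J. and Sandholm, W. (2009). Stable games and their dynamics. *Journal of Economic Theory*.
- Khalaf, H., Mayrink Verdun, C., Oesterling, A., Lakkaraju, H. and Calmon, F. (2025). Inference-time reward hacking in large language models. Preprint.
- Lee, J., Simchowitz, M., Jordan, M. and Recht, B. (2016). Gradient descent only converges to minimizers. *COLT*.
- Myerson, R. (1998). Population uncertainty and Poisson games. *International Journal of Game Theory*.
- Shah, N. (2026). Draw, then draw: The metric distortion of random-size stable lotteries. arXiv:2608.29308.
- Wei, X., Xie, T., Zhu, D. and Zhang, X. (2026). Self-consuming generative models with co-evolving human preferences. arXiv:2610.09415.
- Zakharevich, M. (1978). On the behaviour of trajectories and the ergodic hypothesis for quadratic mappings of a simplex. *Russian Mathematical Surveys*.
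- Zhao, H., Fu, J. and Pham, T. (2025). Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv:2511.09002.

# Appendix

## A. Related Work

**Self-Consuming Models.** The curated loop is due to Ferbach et al. (2024), and its pluralistic form and bargaining interpretation to Falahati et al. (2026). Zhao et al. (2025) and Wei et al. (2026) obtain finite-pool convergence from a contraction supplied by reference data. These works fix the pool size or send it to infinity.

**Infinite Pools.** With BT curators, $K=\infty$ and $\alpha=0$, the loop is the EM iteration for mixture weights. That it maximizes $W$ on finite spaces is classical (Cover, 1984; Csiszár and Tusnády, 1984). The last step in the proof of Theorem 1, which takes a limit point as the comparison distribution, follows that literature.

**Stable Lotteries.** The equilibrium concept is known. Stable lotteries were introduced by Cheng et al. (2020), and the version with independent draws is studied by Charikar et al. (2025). For ranking curators and $\alpha=0$, our equilibria are random-size stable lotteries in the sense of Shah (2026). Z. Cai et al. (2026) study a related generalization and connect stable $k$-lotteries to the map that selects the best of $k+1$ draws. Cai and Zheng (2026) use such lotteries for alignment. They analyze no-regret self-play, and obtain last-iterate convergence for a two-player convex–concave formulation. Our results concern the behavior of the plain retraining loop.

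**Evolutionary Dynamics.** Relative entropy is the standard Lyapunov function for continuous-time replicator dynamics in stable games (Hofbauer and Sandholm, 2009). Discrete time can destroy it, as in the rock–paper–scissors map analyzed by Zakharevich (1978). We use that classical example for pools of size at most two. Brandl and Brandt (2024) relate pairwise urn processes to maximal lotteries. Our passage from instability to almost-sure nonconvergence follows the argument used by Lee et al. (2016).

**Poisson Sampling.** The fact that a member of a Poisson population faces a Poisson number of rivals underlies Myerson's (1998) Poisson games. Khalaf et al. (2025) propose Best-of-Poisson sampling at inference time for a single reward. Their pool size is one plus a Poisson variable, which falls on the unstable side of Theorem 5 when iterated with heterogeneous curators.

## B. Proofs

### B.1 Notation and Preliminaries

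Write $\langle p,u\rangle:=\int u\,dp$. We drop $v$ from $F_{v,p}$ and abbreviate $F^\star:=F_{p^\star}$, $H^\star:=H_{p^\star}$ and $D:=F_p-F^\star$. The symbol $\mathbb E_x$ averages over the curator $v$ and a score drawn from $\nu_{v,x}$, at which all distribution functions are evaluated. Thus
$$
H_p(x)=\mathbb E_x\,h(F_p),\qquad \sum_xp^\star(x)\,\mathbb E_x[\,\cdot\,]=\mathbb E_v\int\cdot\ dF^\star .
$$

**Proof of Lemma 1.** In a pool of size $k$, a candidate with score $z$ wins with probability $F_p(z)^{k-1}$. Sum over the $k$ positions and average over $k$, $v$ and $z$. ∎

Since $D$ is continuous, of bounded variation and zero at $\pm\infty$, integration by parts gives $\int h'(F^\star)D\,dF^\star=-\int h(F^\star)\,dD$. Averaging over $v$ shows that, for all $p$ and $p^\star$,
$$
\mathbb E_v\int h'(F^\star)\,D\,dF^\star=1-\langle p,H^\star\rangle. \tag{3}
$$

**Lemma B.1.** Let $F,G$ be continuous distribution functions.

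(a) $\int(F-G)^2\,dG\ge\frac13\|F-G\|_\infty^3$. In particular, if $F=G$ holds $dG$-a.e., it holds everywhere.

(b) Let $\tau$ be positive and continuous on $(0,1]$. If $(F-G)/\tau(G)$ lies in a finite set $dG$-a.e., then $F\le G$ holds $dG$-a.e. If also $\tau\equiv1$, then $F=G$.

*Proof.* (a) Suppose $F(z_0)-G(z_0)=\delta>0$. Then $G(z_0)\le1-\delta$, and $F(z)-G(z)\ge\delta-(G(z)-G(z_0))$ for $z\ge z_0$. The integral is therefore at least $\int_0^\delta(\delta-u)^2du=\delta^3/3$. A negative difference is treated in the same way, using $z\le z_0$.

(b) Let $G^{-1}$ be the left-continuous quantile function, and put
$$
\xi(s):=\frac{F(G^{-1}(s))-s}{\tau(s)},\qquad s\in(0,1).
$$
This function is left-continuous and has right limits $\xi(s+)\ge\xi(s)$. It lies in a finite set almost everywhere, and hence everywhere. So it is locally a step function with only upward jumps, and is nondecreasing. Since $F\le1$, we have $\xi(1-)\le0$, so $\xi\le0$. If $\tau\equiv1$, then also $\xi(0+)\ge0$, so $\xi\equiv0$ and (a) applies. ∎

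**Proof of Lemma 2.** *Existence.* If $\alpha>0$ and $p_{\rm ref}$ has full support, Brouwer's theorem gives a fixed point. It has full support and satisfies $(1-\alpha)H^\star=1-\alpha p_{\rm ref}/p^\star<1$. The equilibrium conditions are closed in $(\alpha,p_{\rm ref},p^\star)$, so the general case follows by compactness.

*Uniqueness.* Let $p$ and $p^\star$ be equilibria. Each satisfies $(1-\alpha)H_p\le1-\alpha p_{\rm ref}/p$, where the last term is read as zero when $\alpha p_{\rm ref}(x)=0$. Since $p/p^\star+p^\star/p\ge2$ wherever $\alpha p_{\rm ref}>0$,
$$
\langle p,H^\star\rangle+\langle p^\star,H_p\rangle\le2 .
$$
On the other hand, (3) gives
$$
\langle p,H^\star\rangle+\langle p^\star,H_p\rangle-2=\mathbb E_v\int\big[h(F_p)-h(F^\star)-h'(F^\star)D\big]\,dF^\star .
$$
When $\mathbb P(K\ge3)>0$, $h$ is strictly convex, so $D=0$ holds $dF^\star$-a.e. for almost every $v$. Lemma B.1(a) gives $\Delta(p,p^\star)=0$.

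*Limits.* Full support is preserved, because $p(x)>0$ implies $H_p(x)>0$. A limit $p$ is a fixed point. If $(1-\alpha)H_p(x)>1$ for some $x$, then $p_t(x)$ would eventually grow geometrically, which is impossible. ∎

### B.2 Convergence

**Proof of Lemma 3.** Fix $x$. Apply Jensen's inequality with weights proportional to $h(F^\star)$, and then the tangent bound for $\log h$:
$$
\begin{aligned}
H^\star(x)\log\frac{H_p(x)}{H^\star(x)}
&\ge\mathbb E_x\Big[h(F^\star)\log\frac{h(F_p)}{h(F^\star)}\Big]\\
&\ge\mathbb E_x\Big[h'(F^\star)D+\frac{\sigma h(0)}2D^2\Big].
\end{aligned}\tag{4}
$$
Sum against $p^\star$. By (3), Lemma B.1(a) and convexity of the cube,
$$
\sum_xp^\star H^\star\log\frac{H_p}{H^\star}\ge1-\langle p,H^\star\rangle+\frac{\sigma h(0)}6\Delta(p,p^\star)^3 .
$$
Lemma 1 gives
$$
\mathrm{KL}(\widetilde{p^\star}\|\tilde p)=\sum_xp^\star H^\star\log\frac{p^\star}p-\sum_xp^\star H^\star\log\frac{H_p}{H^\star}.
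$$
Substituting, and using $1=\langle p^\star,H^\star\rangle$, proves the inequality.

Suppose equality holds with $\sigma=0$. Then both steps of (4) are equalities on the support of $p^\star$. Since $\log h$ is analytic, it is either strictly convex or affine.

If it is strictly convex, equality in the second step gives $D=0$ $dF^\star$-a.e. for almost every $v$, and Lemma B.1(a) applies.

If it is affine, then $h(F_p)/h(F^\star)=e^{\lambda D}$ for some $\lambda>0$. Equality in the first step makes $D$ almost surely constant under each $\mathbb E_x$ with $p^\star(x)>0$. So $D$ lies in a finite set $dF^\star$-a.e. for almost every $v$, and Lemma B.1(b) applies with $\tau\equiv1$.

In both cases $\Delta(p,p^\star)=0$. ∎

**Proof of Theorem 1.** Let $p^\star$ be any equilibrium. Put $V:=\mathrm{KL}(p^\star\|\cdot)$ and $G^\star:=(1-\alpha)H^\star\le1$. Joint convexity of relative entropy and Lemma 3 give, whenever $V(p)<\infty$,
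$$
V(\Phi(p))\le(1-\alpha)\,\mathrm{KL}(\widetilde{p^\star}\|\tilde p)\le\sum_xG^\star(x)\,d_x(p^\star,p)\le V(p). \tag{5}
$$

Suppose $V(\Phi(p))=V(p)$. Then $\Delta(p,p^\star)=0$, so $H_p=H^\star$. Also $p(x)=p^\star(x)$ wherever $G^\star(x)<1$. Hence
$$
\Phi(p)-p^\star=G^\star\cdot(p-p^\star)=p-p^\star,
$$
and $p$ is an equilibrium.

The sequence $V(p_t)$ is finite and nonincreasing. The map $\Phi$ is continuous, and $V$ is continuous into $[0,\infty]$. So any limit point $p$ of $(p_t)$ satisfies $V(\Phi(p))=V(p)<\infty$ and is an equilibrium. Now take this limit point as $p^\star$. Then $V(p_t)$ is nonincreasing and tends to zero along a subsequence. By Pinsker's inequality, $p_t\to p^\star$.

The first bound in the theorem follows from (5) and $G^\star\le1-\alpha p_{\rm ref}$. For the second, keep the cubic term of Lemma 3 in (5) and sum over $t$. ∎

### B.3 Rates and Value Aggregation

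**Proof of Theorem 2.** Since $F_p$ is linear in $p$, log-convexity gives $h(F_{\bar p_T})\le\prod_{t<T}h(F_{p_t})^{1/T}$. Hölder's inequality then yields
$$
H_{\bar p_T}(x)^T\le\prod_{t<T}H_{p_t}(x). \tag{6}
$$
By (1) and Lemma 1, $p_T\ge(1-\alpha)^T\big(\prod_{t<T}H_{p_t}\big)\,p_0$ as measures. Integrating proves the first claim. For the second, use
$$
\langle p',H_{\bar p_T}\rangle^T\le\langle p',H_{\bar p_T}^T\rangle\le C\langle p_0,H_{\bar p_T}^T\rangle.\qquad∎
$$

**Proof of Proposition 3.** Given the past, the number $n_x$ of curated samples equal to $x$ is binomial with parameters $n$ and $\tilde p_t(x)$. Hence $\mathbb E[1/(n_x+1)]\le1/(n\tilde p_t(x))$. By hypothesis, $p_{t+1}(x)\ge(1-\alpha)(n_x+1)/n$. It follows that
$$
\frac{(1-\alpha)^t\prod_{k<t}H_{p_k}(x)}{p_t(x)}
$$
is a supermartingale. The first claim follows from (6) and $p_T(x)\le1$. The second follows from Markov's inequality and a union bound over $x$. ∎

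**Proof of Theorem 4.** Write $p:=\bar p_T$, so that $\langle p',H_p\rangle\le c$.

(a) For $k\ge\lambda$ we have $s^k\le e^{-\lambda(1-s)}\le h(s)/\lambda$. The probability in question is $\int\mathbb E_x[F_p^k]\,dp'(x)\le c/\lambda$.

For (b) and (c), put $u_v:=e^{r_v}$ and $Z_v:=\langle p,u_v\rangle$. Let $N$ be an unconditioned $\mathrm{Poisson}(\lambda)$ variable, so that $h(s)\ge\lambda\,\mathbb E[s^N]$. With $y_1,y_2,\ldots$ drawn independently from $p$, a BT curator contributes to $H_p(x)$ at least
$$
\lambda\,\mathbb E\,\frac{u_v(x)}{u_v(x)+\sum_{j\le N}u_v(y_j)}\ \ge\ \frac{\lambda u_v(x)}{u_v(x)+\lambda Z_v}, \tag{7}
$$
by Jensen's inequality.

(b) With $Z=\mathbb E_pe^r$, integrating (7) against $p'$ gives $c\ge q\lambda e^\ell/(e^\ell+\lambda Z)$. Rearranging gives the claim.

(c) Since $u_v/Z_v\le e^R$, the right side of (7) is at least $(u_v(x)/Z_v)/(1+e^R/\lambda)$. Therefore
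$$
W(p')-W(p)\le\log\mathbb E_v\frac{\langle p',u_v\rangle}{Z_v}\le\log c+\log(1+e^R/\lambda).\qquad∎
$$

### B.4 The Stability Threshold

Throughout this subsection, $h'$ and $h''$ are positive on $(0,1]$.

**Proof of Theorem 5(a).** Let $p^\star$ be an equilibrium, so $H^\star\le1$ with equality on its support. Extend $F_p$ linearly to vectors $e\in\mathbb R^{\mathcal X}$. Let $\mathcal N$ be the subspace of vectors with $F_e\equiv0$ for almost every $v$, and let $|e|_*$ be the $\ell^1$ distance from $e$ to $\mathcal N$. For $e=p-p^\star$ we have $D=F_e$ and $|D|\le|e|_*$. Define
$$
A_x:=\mathbb E_x[h'(F^\star)D],\qquad B_x:=\mathbb E_x[h''(F^\star)D^2],\qquad Q(e):=\sum_xp^\star(x)(B_x-A_x^2).
$$
Taylor expansion and (3) give
$$
\begin{aligned}
\mathrm{KL}(p^\star\|p)-\mathrm{KL}(p^\star\|\Phi(p))&=\langle p^\star,\log H_p\rangle\\
&=\big(1-\langle p,H^\star\rangle\big)+\tfrac12Q(e)+O(|e|_*^3).
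\end{aligned}\tag{8}
$$
The first term on the last line is nonnegative.

If $p^\star(x)>0$, then under $\mathbb E_x$ the variable $S=F^\star$ lies in $(0,1)$ almost surely and has $\mathbb Eh(S)=1$. By Cauchy–Schwarz,
$$
A_x^2\le\mathbb E\Big[\frac{h'(S)^2}{h''(S)}\Big]B_x\le\Gamma_0B_x\le B_x .
$$
Thus $Q(e)\ge0$.

If $Q(e)=0$, the equality case shows that for each such $x$, $D$ is almost surely a constant multiple of $(h'/h'')(F^\star)$. Lemma B.1(b) with $\tau=h'/h''$ gives $D\le0$ $dF^\star$-a.e., for almost every $v$. The integral in (3) is nonnegative, so $D=0$ $dF^\star$-a.e. By Lemma B.1(a), $e\in\mathcal N$.

The vectors $p-p^\star$ generate a polyhedral cone, whose image modulo $\mathcal N$ is closed. The form $Q$ is well defined modulo $\mathcal N$ and is positive at the nonzero points of that image. By compactness, $Q(e)\ge c_0|e|_*^2$ on the cone for some $c_0>0$.

So (8) is at least $c_0|e|_*^2/4$ near $p^\star$. Small sublevel sets of $\mathrm{KL}(p^\star\|\cdot)$ are therefore invariant, which proves stability. Inside them, $|p_t-p^\star|_*\to0$. Any limit point $p$ then has $H_p=H^\star\le1$ and $\langle p,H_p\rangle=1$, so it is an equilibrium. It is stable by what we have just proved, so the whole sequence converges to it. ∎

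**Proof of Theorem 5(b).** We build a population of rankings whose equilibrium has an expanding rotation, and then approximate it by BT curators. Let $f=(1-\alpha)h$.

*Step 1: choice of quantiles.* Take $S$ with $\mathbb Ef(S)=1$ and $\mathbb E[f'(S)^2/f''(S)]>1$. Since $f$ is strictly increasing, there are rationals $s_\pm\in(0,1)$ with $f(s_-)<1<f(s_+)$. Round $S$ to finitely many rationals, and restore the constraint by placing small positive weights on $s_\pm$. By Fatou's lemma, a fine enough rounding gives rationals $s_j\in(0,1)$, including $s_\pm$, and positive probability weights $w_j^0$ with
$$
\sum_jw_j^0f(s_j)=1,\qquad\gamma:=\sum_jw_j^0\frac{f'(s_j)^2}{f''(s_j)}>1 .
$$
Let $L$ be a common denominator of the $s_j$, and put $a_j:=f'(s_j)/f''(s_j)$.

For small $m>0$, let $I_j:=[(1-m)s_j,\,(1-m)s_j+m]$, and write $[u]_j$ for the average of $u$ over $I_j$. Moving weight between $s_-$ and $s_+$ gives probability weights $w_j$ with
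$$
\sum_jw_j[f]_j=1 \tag{9}
$$
and $w_j\to w_j^0$ as $m\to0$. Fix $m$ small and an even $N\ge4$ large enough that
$$
\cos^2(\pi/N)\Big(\sum_jw_ja_j[f']_j\Big)^2>\sum_jw_ja_j^2[f'']_j . \tag{10}
$$
This is possible because the two sides tend to $\gamma^2$ and $\gamma$.

*Step 2: the population.* Let $n_j$ be positive integers, to be chosen in Step 3. Put $M:=\prod_j(2n_j+1)$ and $b_j:=M/(2n_j+1)$. There are $L$ *background* outputs and $NM$ *active* outputs, with $M$ active outputs of each color in $\mathbb Z_N$. The ranking of type $j$ lists, from worst to best:

1. $Ls_j$ background outputs;
2. a half-lap, with $b_j$ outputs of each color $N/2,\ldots,N-1$ in turn;
3. $n_j$ full laps, each with $2b_j$ outputs of each color $0,\ldots,N-1$ in turn;
4. a half-lap, with $b_j$ outputs of each color $0,\ldots,N/2-1$ in turn;
5. the remaining background outputs.

Each color is used $b_j(2n_j+1)=M$ times. Let $\mathcal G$ be the group of permutations of $\mathcal X$ that preserve the background set and shift all colors by a common amount. A curator has type $j$ with probability $w_j$, and relabels that ranking by a uniform element of $\mathcal G$.

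Let $p_{\rm ref}$ be uniform on the background. Let $p^\star$ spread mass $m$ uniformly over the active outputs and mass $1-m$ uniformly over the background. Under $p^\star$, a curator of type $j$ places the active outputs in the quantile interval $I_j$.

By symmetry and (9), $(1-\alpha)H^\star=1$ on the active outputs. Since $\langle p^\star,H^\star\rangle=1$, it equals $1-\alpha/(1-m)$ on the background. So $p^\star$ is an equilibrium, and it is unique by Lemma 2.

*Step 3: an unstable eigenvalue.* Let $\omega:=e^{2\pi i/N}$. Define $e(x):=p^\star(x)\,\omega^{k}$ when $x$ is active with color $k$, and $e(x):=0$ on the background. Up to scale, $e$ is the only vector that transforms under $\mathcal G$ by its character. The Jacobian of $\Phi$ at $p^\star$ commutes with $\mathcal G$, so $e$ is an eigenvector. Call its eigenvalue $\zeta$.

A curator with ranking $\prec$ contributes
$$
\int_0^1h\big(p(\{y:y\prec x\})+u\,p(x)\big)\,du
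$$
to $H_p(x)$. For the ranking of type $j$, let $Y_j:I_j\to\mathbb C$ be the continuous path that starts at $0$ and has slope $\omega^k$ on the quantile interval of each output of color $k$. The derivative of the contribution above in direction $e$ is the average of $h'Y_j$ over the interval of $x$.

Multiply the eigenvalue equation at an output of color $k$ by $\omega^{-k}$, and sum over the active outputs. Relabeling by $\mathcal G$ leaves $Y_j\overline{Y_j'}$ unchanged, so
$$
\zeta=1+\sum_jw_j\big[f'\,Y_j\overline{Y_j'}\big]_j . \tag{11}
$$

Put $\ell_j:=m/(N(2n_j+1))$ and $\rho_j:=\ell_j/\sin(\pi/N)$. On the half-laps, the corners of $Y_j$ have the form $\ell_j(\omega^k+1)/(\omega-1)$, and the path begins and ends at $0$. During color $k$ of a full lap,
$$
Y_j=2\ell_j\,\omega^k\Big(\frac1{\omega-1}+u\Big),\qquad u\in[0,1].
$$
The full laps therefore trace a regular $N$-gon centered at $0$ with circumradius $\rho_j$. Hence $|Y_j|\le\rho_j$ everywhere, and on the full laps
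$$
\operatorname{Im}\big(Y_j\overline{Y_j'}\big)=-\rho_j\cos(\pi/N).
$$
The half-laps occupy a fraction $1/(2n_j+1)$ of $I_j$.

Let $\varepsilon\to0$, and choose $n_j\to\infty$ so that $\rho_j/\varepsilon\to a_j$. Then (11) gives
$$
|\operatorname{Im}\zeta|=\varepsilon\cos(\pi/N)\sum_jw_ja_j[f']_j+o(\varepsilon).
$$
Since $2\operatorname{Re}(Y_j\overline{Y_j'})=(|Y_j|^2)'$, integration by parts gives
$$
2\operatorname{Re}(\zeta-1)=-\sum_jw_j\big[f''|Y_j|^2\big]_j\ge-\varepsilon^2\sum_jw_ja_j^2[f'']_j-o(\varepsilon^2).
$$
Now $|\zeta|^2\ge1+2\operatorname{Re}(\zeta-1)+(\operatorname{Im}\zeta)^2$, so (10) gives $|\zeta|>1$ for small $\varepsilon$. Fix such a choice of the $n_j$.

*Step 4: BT curators.* Replace each ranking by the BT reward equal to $\kappa$ times the position from the bottom. Mix $p_{\rm ref}$ with a fraction $1/\kappa$ of the uniform law. Call the new update map $\Phi_\kappa$.

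The weight $H_p(x)$ is a power series in $p$, dominated by $\sum_k\mathbb P(K=k)\,k\,\|p\|_1^{k-1}$. As $\kappa\to\infty$, the choice probabilities on each fixed pool converge to those of the rankings. By Assumption 1, the weights and the maps $\Phi_\kappa$ are analytic near the simplex and converge there in $C^1$.

By Lemma 2, $\Phi_\kappa$ has a unique equilibrium $p_\kappa^\star$. Every limit point of $p^\star_\kappa$ is an equilibrium of $\Phi$, so $p_\kappa^\star\to p^\star$. Fix $\kappa$ so large that $p^\star_\kappa$ is interior and the Jacobian there has an eigenvalue of modulus greater than $1$.

*Step 5: almost-sure nonconvergence.* By Lemma 2, a convergent trajectory with full support must converge to $p_\kappa^\star$. Let $U$ be the closed set of points whose trajectories stay in a small closed ball around $p_\kappa^\star$.

Split the tangent space as $E^u\oplus E^{cs}$, according to eigenvalues of modulus greater than $1$ and at most $1$, and use adapted norms. If the ball is small and the difference of two trajectories in it has a dominant $E^u$ component, that component stays dominant and grows geometrically. So $U$ meets each translate of $E^u$ in at most one point. By Fubini's theorem, $U$ is a null set.

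At a vertex $\delta_y$, in the coordinates $(p(x))_{x\ne y}$, the Jacobian of $\Phi_\kappa$ is diagonal with entries $(1-\alpha)H_{\delta_y}(x)>0$. Its determinant is analytic, and so is nonzero almost everywhere. Preimages of null sets are therefore null. Every full-support $p_0$ with a convergent trajectory lies in the null set $\bigcup_t\Phi_\kappa^{-t}(U)$. ∎

### B.5 The Classification

**Proof of Theorem 6.** The $\theta$-tilt has profile
$$
h_\theta(s)=h(\theta s)\Big/\int_0^1h(\theta u)\,du .
$$
If $h$ is log-convex then so is $h_\theta$, and Theorem 1 gives (ii).

Suppose $h$ is not log-convex and $\mathbb P(K\ge3)>0$. Choose $s_0\in(0,1)$ with $h'(s_0)^2>h(s_0)h''(s_0)$. Since $h$ is strictly increasing, $h(s_0)>\int_0^1h(s_0u)\,du$. Hence $h_\theta(s_0/\theta)>1$ for $\theta$ slightly larger than $s_0$. Choose $\alpha$ so that $(1-\alpha)h_\theta(s_0/\theta)=1$. The constant variable $S=s_0/\theta$ shows that the tilted law has
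$$
\Gamma_\alpha\ge\frac{h'(s_0)^2}{h(s_0)h''(s_0)}>1,
$$
and Theorem 5(b) applies.

It remains to treat $K\le2$, where $h$ is affine and nonconstant, and so is not log-convex. Take $\theta=1$, $\alpha=0$ and $\mathcal X=\mathbb Z_3$. Use three equally likely BT curators whose rewards are the cyclic shifts of $(0,\kappa,2\kappa)$. For large $\kappa$ there is $b>0$ such that
$$
H_p(x)=1+b\,\big(p(x-1)-p(x+1)\big).
$$
Since $\sum_xH_p(x)=3$, the uniform law is the only equilibrium. By the AM–GM inequality, $\prod_xp_t(x)$ is nonincreasing. The uniform law uniquely maximizes this product, so no trajectory starting elsewhere approaches it. By Lemma 2, the loop fails to converge from every nonuniform full-support $p_0$. ∎
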